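# Outlier Channels Are the Price of Stabilizing Post-LN Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

The instability of Post-LN Transformers is commonly attributed to an amplification effect: when each of $N$ sub-layers depends heavily on its residual branch, a small parameter perturbation causes an output change of order $N$. The standard remedy is to weaken the dependency. We ask whether this is necessary when shortcut gains may differ across channels, as the parametrization of Admin allows. It is not, and we determine the price of the alternative. For wide encoders at initialization, with softmax attention, ReLU and at least two tokens, the least output change compatible with heavy dependency and channel kurtosis at most $K$ is
$$\Theta\Big(1+\frac{N}{1+\sqrt{(K-1)N}}\Big).$$
For a single token we find the optimum up to an additive constant: it is the total dependency divided by $K$. The lower bounds cover arbitrary layer-dependent gain vectors, and two groups of channels attain them. A Post-LN encoder can therefore keep its full dependency at every layer and still match the $O(\log N)$ output change of Admin, but only if it has outlier channels.

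## 1 Introduction

Deep Transformers in their original Post-LN form (Vaswani et al., 2017) are hard to train. Liu et al. (2020) relate this to the dependency $\beta_{i,i}^2$, the share of the variance of sub-layer $i$ that comes from its own residual branch. They estimate the output change under a parameter perturbation to be proportional to $\sum_i\beta_{i,i}^2$. This sum is of order $N$ for Post-LN, and of order $\log N$ for Pre-LN and for their initialization, Admin. They also observe that light dependency limits the trained model, so the two goals appear to conflict.

Admin multiplies each shortcut by a *vector* $\omega_i$, but initializes all its coordinates to the same value. The estimate relies on this, since its derivation assumes that a sub-layer discounts all earlier branches by a common factor. We study the freedom that is left unused: *can unequal gains give heavy dependency and a small output change at the same time, and at what cost?*

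We find that the dependency alone does not determine the output change. The missing quantity is the kurtosis $K$ of the channel scales, a standard measure of outlier features. It equals $1$ when all channels have the same variance. Table 1 summarizes the results.

| | Least output change, $K=1$ | Least output change, fixed $K>1$ | Least $K$ allowing $O(\log N)$ |
|---|---|---|---|
| One token | $\Theta(N)$ | $\Theta(N)$ | $\Theta(N/\log N)$ |
| Two or more tokens | $\Theta(N)$ | $\Theta(\sqrt N)$ | $\Theta(N/\log^2N)$ |

*Table 1: Post-LN encoders with every dependency bounded away from 0 and 1. Analyses with scalar gains concern the first column.*

All results concern the first-order output change at initialization, in the limit of large width. Proofs are in the appendices.

## 2 Preliminaries

**Architecture.** The input $X_0\in\mathbb R^{T\times D}$ has $T$ tokens, $D$ channels and independent $\mathcal N(0,1)$ entries. For $1\le i\le N$,
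$$X_i=f_{\rm LN}\big(X_{i-1}\cdot\omega_i+f_i(X_{i-1})\big).$$
The deterministic gain $\omega_i\in(0,\infty)^D$ acts channel by channel, and $f_{\rm LN}$ brings each row to mean $0$ and variance $1$. The original Post-LN encoder has $\omega_i=\mathbf 1$.

**Residual Branches.** Odd sub-layers are self-attention and even sub-layers are feedforward. Both have the form
$$f(X)=\frac1{\sqrt H}\sum_{h=1}^H\psi\big(XU_h/\sqrt D\big)\,O_h,$$
with independent $\mathcal N(0,1)$ weights. In a feedforward branch, $h$ is a neuron, $U_h$ has one column and $\psi(z)=\sqrt2\max(z,0)$. In an attention branch, $h$ is a head of dimension $r$, $U_h$ has $3r$ columns, and
$$\psi(Z^Q,Z^K,Z^V)=SZ^V/\sqrt r,\qquad S=\operatorname{softmax}\big(Z^Q(Z^K)^\top/\sqrt r\big).$$

**Wide Limit.** We let $D,H\to\infty$ with $N,T,r$ fixed. The channels are divided into any finite number of groups with positive limiting proportions. Each $\omega_i$ takes a fixed value on each group. We write $\langle\cdot\rangle$ for the limiting average over channels. Proposition 1 shows that the limits below exist in probability.

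**Dependency.** We write $b_i=\beta_{i,i}^2$ for the limiting ratio of the mean square of $f_i(X_{i-1})$ to that of $X_{i-1}\cdot\omega_i+f_i(X_{i-1})$.

**Output Change.** Replace the branch weights $W$ by $W+\delta\widetilde W$, where $\widetilde W$ is an independent copy. A dot denotes the derivative at $\delta=0$. The amplification is
$$A_N=\lim\frac{\|\dot X_N\|_F^2}{2TD},$$
so the mean squared output change is $2\delta^2A_N$ to leading order.

**Kurtosis.** The *profile* $v_i$ assigns to each channel the limiting mean square of $X_i$ on its group. Layer norm gives $\langle v_i\rangle=1$. Following He et al. (2024), who use empirical channel scales, we define the kurtosis of the network as $\max_i\langle v_i^2\rangle$. If it equals $K$, some channels have at least $K$ times the average variance.

## 3 Layer Dependency with Vector Gains

### 3.1 Propagation at Initialization

Let $Z$ and $\dot Z$ be independent, with independent columns of laws $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Gamma)$ respectively. Let $\dot\psi$ be the derivative of $\psi$ at $Z$ in the direction $\dot Z$. For the $\psi$ of sub-layer $i$, put
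$$B_i(\Sigma)=\mathbb E\,\psi(Z)\psi(Z)^\top,\qquad L_i(\Sigma;\Gamma)=\mathbb E\,\dot\psi\dot\psi^\top .$$

**Proposition 1.** *The limits $v_i$, $b_i$, $\Sigma_i=\lim X_iX_i^\top/D$ and $\Delta_i=\lim\dot X_i\dot X_i^\top/D$ exist and are deterministic. The matrices are invariant under permutations of the tokens. Set $s_i=B_i(\Sigma_{i-1})_{11}$, $\sigma_i^2=\langle\omega_i^2v_{i-1}\rangle+s_i$ and $\lambda_i=\omega_i^2/\sigma_i^2$. Then $v_0=1$ and*
$$b_i=s_i/\sigma_i^2,\qquad v_i=\lambda_iv_{i-1}+b_i. \tag{1}$$
*With $b_0=1$, the numbers $\beta_{i,j}^2=b_j\langle\lambda_{j+1}\cdots\lambda_i\rangle$, $0\le j\le i$, sum to one, and*
$$\Sigma_i=\sum_{j=0}^i\beta_{i,j}^2\hat\Sigma_j,\qquad \Delta_i=\sum_{j=0}^i\beta_{i,j}^2\hat\Delta_j. \tag{2}$$
*Here $\hat\Sigma_0=I$, $\hat\Delta_0=0$, and for $j\ge1$,*
$$\hat\Sigma_j=B_j(\Sigma_{j-1})/s_j,\qquad \hat\Delta_j=\hat\Sigma_j+L_j(\Sigma_{j-1};\Delta_{j-1}+\Sigma_{j-1})/s_j .$$

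Conversely, any dependencies $b_i\in(0,1)$ and any profiles $v_i>b_i$ with $\langle v_i\rangle=1$ can be realized. By (1), it suffices to set, from the bottom layer up,
$$\omega_i^2=\frac{s_i\,(v_i-b_i)}{b_i\,v_{i-1}}. \tag{3}$$

### 3.2 The Dependency Walk

We read $\beta_{i,j}^2$ as the transition probabilities of a walk from the output to the input. The walk starts at level $N$ in a channel drawn with density $v_N$. At level $i\ge1$ it *visits* branch $i$ with probability $b_i/v_i$, evaluated in its current channel. After a visit it draws a fresh channel with density $v_{i-1}$, and otherwise it keeps its channel. It then moves to level $i-1$.

By (1), $1-b_l/v_l=\lambda_lv_{l-1}/v_l$. After a fresh draw at level $i$, the next visit is therefore to branch $j$ with probability
$$\Big\langle v_i\,\frac{b_j}{v_j}\prod_{l=j+1}^i\Big(1-\frac{b_l}{v_l}\Big)\Big\rangle=\beta_{i,j}^2. \tag{4}$$
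The case $j=0$ means that there is no further visit.

For $T=1$, both kinds of branch have $s_j=1$ and $L_j(1;\Gamma)=\Gamma$. Equation (2) becomes
$$A_i=\sum_{j=1}^i\beta_{i,j}^2(1+A_{j-1}).$$
Hence *the amplification is the expected number of visits*. Scalar gains give $v_i=1$, and we recover the formula $A_N=\sum_ib_i$ of Liu et al. (2020).

With vector gains, light dependency no longer guarantees a small output change. Take $T=1$, any $b_i\le1/2$, and two equal groups with profile values $2b_i$ and $2-2b_i$, exchanged at every layer. The kurtosis is at most $2$. Any two consecutive levels contain a visit with probability at least $1/2$, so $A_N\ge\frac12\lfloor N/2\rfloor$. This holds even for the Admin-like choice $b_i=1/(i+1)$.

## 4 Stability from Outlier Channels

We now ask how far vector gains can *reduce* the output change. Fix $b_1,\dots,b_N\in(0,1)$ and $K\ge1$. Let $A^\star(K)$ be the infimum of $A_N$ over all groupings and gains that have these dependencies and kurtosis at most $K$.

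### 4.1 A Sharp Inequality for One Token

**Theorem 1.** *Let $T=1$ and $\bar b=\max_{i\ge1}b_i$. Then*
$$\frac1K\sum_{i=1}^Nb_i-\frac23\Big(1-\frac1{\sqrt K}\Big)\;\le\;A^\star(K)\;\le\;\frac1K\sum_{i=1}^Nb_i+\frac2{1-\bar b}.$$

To see why $K$ appears, suppose all layers have the same profile $v$ and dependency $b$. The walk picks a channel with density $v$ and stays there for $v/b$ levels on average. Visits are thus $\langle v^2\rangle/b$ levels apart.

The main content of the theorem is that profiles varying with depth cannot do better. They could steer the walk into a few channels and then hold it there. Appendix B bounds the benefit of every such scheme with a potential function, the $3/2$-moment of the walk's density.

### 4.2 Impact of Attention

With several tokens, the law changes.

**Theorem 2.** *Let $T\ge2$ and $b_i\in[b,1-b]$ for all $i\ge1$, where $b>0$. There are constants $c,C>0$, depending only on $b,T,r$, such that for all $N\ge1$ and $K\ge1$,*
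$$c\,(1+R)\le A^\star(K)\le C\,(1+R),\qquad R=\frac N{1+\sqrt{(K-1)N}}.$$

The original Post-LN encoder has $b_i=s_i/(1+s_i)\in[\frac1{T+1},\frac12]$, by Appendix A.2. We may therefore prescribe exactly its dependencies. Both corollaries hold under the assumptions of Theorem 2.

**Corollary 1.** *Scalar gains give $A_N=\Theta(N)$. For every fixed $K>1$, the optimum is $\Theta(\sqrt N)$.*

**Corollary 2.** *Amplification $O(\log N)$ is attainable if and only if $K=\Omega(N/\log^2N)$. Amplification $O(1)$ is attainable if and only if $K=\Omega(N)$.*

Intuitively, a channel retains the input through all $N$ layers when its variance is of order $N$. Giving such channels a share $p$ of the total variance costs $K-1\approx pN$, and it keeps the tokens at an angle of order $\sqrt p$. Two tokens then disagree on a fraction of order $\sqrt p$ of their ReLU gates. Each feedforward branch makes that fraction of a perturbation token-specific, and the next attention branch averages part of it away. Perturbations thus accumulate over only $p^{-1/2}\approx\sqrt{N/(K-1)}$ layers.

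### 4.3 A Two-Group Initialization

Both upper bounds are attained by the following variant of Admin.

**Profile.** Use the same two-valued profile $v$, of mean one, at every level $i\ge1$. If $K=1$, take $v=1$. Otherwise:

- For Theorem 1, the values are $1-\tau$ and $1+(K-1)/\tau$, where $\tau=(1-\bar b)/2$. Then $\langle v^2\rangle=K$.
- For Theorem 2, the values are $1-\tau$ and $N+1$, where $\tau=\eta\min(K-1,N)/N$ and $\eta\le b/2$ is a small constant. Then $\langle v^2\rangle=1+N\tau\le K$.

**Initialization.** During one forward pass, measure the branch variance $s_i$ and set $\omega_i$ by (3) before moving to the next sub-layer. Both profiles exceed every $b_i$, so the gains are positive.

## 5 Related Work

**Residual Scaling.** The closest work is Liu et al. (2020), from which we take the dependencies $\beta_{i,j}$, the output change and the parametrization. DeepNet (Wang et al., 2022), Kedia et al. (2024) and Chen and Wei (2026) stabilize much deeper Post-LN models with scalar multipliers. Longer memory across depth has been obtained from extra residual streams (Xie et al., 2023; Zhu et al., 2024). Initializing channels with different time scales is known for recurrent networks (Tallec and Ollivier, 2018). Our construction shares that idea. To our knowledge, neither the optimum over vector gains nor a lower bound in terms of kurtosis was known.

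**Outlier Features.** Kovaleva et al. (2021) find outliers in the layer norm parameters of BERT. He et al. (2024) introduce the kurtosis statistic that we adapt, and observe that downweighting residual branches reduces it. Qiu et al. (2026) show experimentally that suppressing outliers harms stability. They, and Chen et al. (2026), bound the rescaling effect of large activations on a normalization layer. Our results hold the relative size of every branch fixed, and show that outliers are then necessary for a small output change.

**Signal Propagation.** Proposition 1 is a routine wide-limit computation in the tradition of Poole et al. (2016), with the many-heads limit of Hron et al. (2020). The path view of residual networks is due to Veit et al. (2016). Balduzzi et al. (2017) show that ReLU gates decorrelate gradients. Noci et al. (2022) and Kedia et al. (2024) analyze how token correlations affect gradients through attention. For constant $b_i$ and proportional gain vectors, (1) is the selection–mutation recursion of Kingman (1978).

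## 6 Conclusion

We determined the least output change of a wide Post-LN encoder with prescribed dependency and kurtosis. Among heavy dependency, logarithmic amplification and bounded kurtosis, any two can be obtained, but not all three. Admin gives up the first, and the two-group initialization gives up the third.

We prove nothing about training and report no experiments. The width tends to infinity before the depth, the constants of Theorem 2 depend on the sequence length, and its square root is specific to ReLU. It remains open whether the outliers of trained Post-LN models play the role identified here.

# Appendices

## A Propagation at Initialization

### A.1 Proof of Proposition 1

We prove the following by induction on $i$. On each group $g$, the columns of the stacked matrix $(X_i;\dot X_i)$ have empirical mean tending to $0$. Their empirical second moment tends to a block-diagonal matrix $\operatorname{diag}(\Sigma_i(g),\Delta_i(g))$ with permutation-invariant blocks. All limits are in probability. For $i=0$ the blocks are $I$ and $0$.

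**Hidden units.** Condition on the input and on the weights and perturbations below sub-layer $i$. The pairs
$$Z_h=X_{i-1}U_h/\sqrt D,\qquad \dot Z_h=(\dot X_{i-1}U_h+X_{i-1}\widetilde U_h)/\sqrt D$$
are i.i.d. over $h$. Their stacked columns are i.i.d. centered Gaussians, with covariance tending to $\operatorname{diag}(\Sigma_{i-1},\Delta_{i-1}+\Sigma_{i-1})$.

The functions $\psi$ and $\dot\psi$ have polynomial growth. They are continuous outside a null set of the limit law, since $\Sigma_{i-1}$ has unit diagonal. Their conditional moments therefore converge. By Chebyshev's inequality, the averages over $h$ of $\psi_h\psi_h^\top$, $\psi_h\dot\psi_h^\top$ and $\dot\psi_h\dot\psi_h^\top$ tend to
$$B=B_i(\Sigma_{i-1}),\qquad 0,\qquad L=L_i(\Sigma_{i-1};\Delta_{i-1}+\Sigma_{i-1}).$$
The middle limit vanishes because $\dot\psi$ is linear in $\dot Z$, which is centered and independent of $Z$ in the limit.

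**Branch outputs.** We have $\dot f=H^{-1/2}\sum_h(\dot\psi_hO_h+\psi_h\widetilde O_h)$. Condition also on all $U_h,\widetilde U_h$. The columns of $(f;\dot f)$ are then i.i.d. centered Gaussians with covariance tending to $\operatorname{diag}(B,L+B)$. By Chebyshev's inequality, their empirical means and their cross moments with the shortcut vanish on each group.

So for $Y=X_{i-1}\cdot\omega_i+f$, the second moment of $(Y;\dot Y)$ on $g$ tends to
$$\operatorname{diag}\big(\omega_i(g)^2\Sigma_{i-1}(g)+B,\ \ \omega_i(g)^2\Delta_{i-1}(g)+L+B\big).$$
The blocks are permutation-invariant because $\psi$ is permutation-equivariant. In particular, every row of $Y$ has limiting variance $\sigma_i^2$.

**Layer norm.** For a row $y$ with standard deviation $\sigma$ and $x=f_{\rm LN}(y)$,
$$\dot x=\sigma^{-1}\big(\dot y-\operatorname{mean}(\dot y)\mathbf 1-x\,(x\cdot\dot y)/D\big).$$
Both $\operatorname{mean}(\dot y)$ and $x\cdot\dot y/D$ tend to zero. This completes the induction, with
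$$\Sigma_i(g)=\lambda_i(g)\Sigma_{i-1}(g)+b_i\hat\Sigma_i,\qquad \Delta_i(g)=\lambda_i(g)\Delta_{i-1}(g)+b_i\hat\Delta_i.$$
The diagonal of the first identity gives (1). Unrolling both and averaging over channels gives (2), and $\sum_j\beta_{i,j}^2=\langle v_i\rangle=1$. ∎

### A.2 Analysis of the Two Branches

Let $T\ge2$. Write $d_i=1-(\Sigma_i)_{12}$, $a_i=(\Delta_i)_{11}$ and $a_i'=(\Delta_i)_{12}$. Let $m(\Gamma)$ be the mean of the entries of $\Gamma$, and put $m_i=m(\Delta_i)$. Hats denote the same quantities for $\hat\Sigma_i$ and $\hat\Delta_i$. Positive semidefiniteness gives $|a_i'|\le a_i$ and $0\le m_i\le a_i$, and likewise with hats. Note that $A_N=a_N/2$.

Put $\chi_i=1-\arccos(1-d_{i-1})/\pi$. Let $\zeta_i=1-1/T$ for odd $i$ and $\zeta_i=1$ for even $i$.

**Lemma 1.** *For $i\ge1$, with constants depending only on $T$ and $r$:*

- *(a) $0\le d_i\le1$ and $0\le\hat d_i\le\zeta_id_{i-1}$.*
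- *(b) $\chi_i\ge\frac12$ and $\frac13\sqrt{d_{i-1}}\le1-\chi_i\le\sqrt{d_{i-1}}$.*
- *(c) $\hat m_i\ge1/T+\chi_im_{i-1}$.*
- *(d) For even $i$, $\hat a_i=a_{i-1}+2$ and $\hat a_i'\le\chi_ia_{i-1}+2$.*
- *(e) For odd $i$, $\hat a_i\le y_ia_{i-1}+(1-y_i)a_{i-1}'+C(1+d_{i-1}a_{i-1})$, where $0\le y_i\le1-c$.*

*Proof.* Assume inductively that $d=d_{i-1}\in[0,1]$, and write $\rho=1-d=\cos\theta$. The bound on $d_i$ follows from the bounds on the $\hat d_j$ and (2). Part (b) follows from $\theta\le\pi/2$ and $2\theta^2/\pi^2\le d\le\theta^2/2$. Below, $\Gamma=\Delta_{i-1}+\Sigma_{i-1}$.

**Feedforward.** The arc-cosine formulas (Cho and Saul, 2009) give
$$s_i=1,\qquad B_{12}=\chi_i\rho+\frac{\sin\theta}\pi,\qquad L_{11}=\Gamma_{11},\qquad L_{12}=\chi_i\Gamma_{12}.$$
Since $\sin\theta\ge\theta\cos\theta$, we have $\rho\le B_{12}\le1$, which is (a). Part (d) is immediate. For (c), use $m(\hat\Sigma_i)\ge1/T$ and $m(L)\ge\chi_im(\Gamma)\ge\chi_im_{i-1}$.

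**Attention.** We have $\Sigma_{i-1}=\rho\mathbf 1\mathbf 1^\top+dI$, $S\mathbf 1=\mathbf 1$ and $\dot S\mathbf 1=0$. Integrating over the values gives
$$B=\rho\mathbf 1\mathbf 1^\top+d\,\mathbb E[SS^\top],\qquad L=\mathbb E[S\Gamma S^\top]+d\,\mathbb E[\dot S\dot S^\top].$$
Let $S_t$ be the rows of $S$, and put $y=y_i=\mathbb E|S_1|^2$ and $z=\mathbb E[S_1\cdot S_2]$.

The queries can be written as $\sqrt\rho\,\xi+\sqrt d\,\xi_t$ with independent standard Gaussian vectors. Given $\xi$ and the keys, the rows of $S$ are i.i.d. probability vectors. Hence $1/T\le z\le y$. Also, $y$ is continuous in $\rho\in[0,1]$ and strictly less than $1$, so $y\le1-c$.

Now $s_i=\rho+dy\in[y,1]\subset[1/T,1]$, and
$$\hat d_i=d(y-z)/s_i\le d(1-z/y)\le(1-1/T)d.$$
This proves (a). The average $\bar S$ of the rows is a probability vector, so $|\bar S|^2\ge1/T$ and
$$m(L)\ge\Gamma_{12}+(\Gamma_{11}-\Gamma_{12})\,\mathbb E|\bar S|^2\ge m(\Gamma).$$
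Together with $s_i\le1$ and $m(\hat\Sigma_i)\ge1/T$, this proves (c).

Softmax is $1$-Lipschitz, and the derivative of each logit has variance $2\Gamma_{11}$. Therefore
$$L_{11}\le y\Gamma_{11}+(1-y)\Gamma_{12}+2Td\,\Gamma_{11}.$$
Finally, $1/s_i=1+(1-s_i)/s_i\le1+Td$. These two bounds give (e). ∎

## B Proof of Theorem 1

The lower bound rests on a pointwise inequality.

**Lemma 2.** *Let $w,w',x',\kappa\ge0$, $x>0$ and $0\le\alpha\le x$. If $w'^2=w^2(1-\alpha/x)+\kappa x'$, then*
$$\tfrac23(w'^3-w^3)\le\tfrac\kappa2(x'^2+w'^2)+\tfrac\alpha2(x^2-w'^2-2w^2).$$

*Proof.* We have $\frac\kappa2(x'^2+w'^2)\ge\kappa x'w'=w'^3-w'w^2+\alpha w'w^2/x$. So the right side minus the left side is at least $F(\alpha)$, where
$$F(t)=\tfrac13w'^3-w'w^2+\tfrac23w^3+t\Big(\frac{w'w^2}x+\frac{x^2}2-\frac{w'^2}2-w^2\Big).$$
For fixed $w,w',x$, this function is affine in $t$, and
$$F(0)=\tfrac13(w'-w)^2(w'+2w),$$
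$$F(x)=\tfrac13(x-w)^2(x+2w)+\tfrac16(x-w')^2(x+2w').$$
Both values are nonnegative, so $F(\alpha)\ge0$. ∎

**Lower Bound.** Let $\mu_i$ be the density of the walk's channel on arrival at level $i$. Let $u_i$ be the probability of visiting branch $i$. Then $A_N=\sum_iu_i$, $\langle\mu_i\rangle=1$, $\mu_N=v_N$, and
$$\mu_{i-1}=\mu_i(1-b_i/v_i)+u_iv_{i-1}. \tag{5}$$
Apply Lemma 2 in each channel with
$$w=\sqrt{\mu_i},\quad w'=\sqrt{\mu_{i-1}},\quad x=\frac{v_i}{\sqrt K},\quad x'=\frac{v_{i-1}}{\sqrt K},\quad \alpha=\frac{b_i}{\sqrt K},\quad \kappa=u_i\sqrt K.$$
Average over channels, using $\langle w^2\rangle=\langle w'^2\rangle=1$ and $\langle x^2\rangle,\langle x'^2\rangle\le1$. This gives
$$\tfrac23\big(\langle\mu_{i-1}^{3/2}\rangle-\langle\mu_i^{3/2}\rangle\big)\le\sqrt K\,u_i-b_i/\sqrt K.$$
Jensen's inequality gives $\langle\mu_0^{3/2}\rangle\ge1$. Cauchy–Schwarz gives $\langle\mu_N^{3/2}\rangle\le\sqrt{\langle v_N\rangle\langle v_N^2\rangle}\le\sqrt K$. Summing over $i$,
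$$\sqrt K\,A_N-\frac1{\sqrt K}\sum_{i=1}^Nb_i\ge\tfrac23(1-\sqrt K).$$
Dividing by $\sqrt K$ gives the lower bound.

**Upper Bound.** Use the first profile $v$ of Section 4.3. The channel drawn after a visit to branch $1$ does not affect the number of visits, so we may draw it with density $v$ as well. Multiplying (5) by $v$ and averaging gives
$$\langle\mu_{i-1}v\rangle=\langle\mu_iv\rangle-b_i+Ku_i.$$
Summing over $i$ yields $KA_N\le\sum_{i\ge1}b_i+\max v$. Since $\max v\le K/\tau=2K/(1-\bar b)$, the claim follows. ∎

## C Proof of Theorem 2

Put $k=K-1$ and $q=1-b/T$. The constants $c,C$ depend only on $b,T,r$ and may change from line to line.

### C.1 Lower Bound

Fix any gains with the prescribed dependencies and kurtosis at most $K$. A *jump* of the walk starts with a fresh draw at some level $i$ and selects $j$ according to (4). Its length is $J=i-j+1$. If $j\ge1$, the next jump starts at level $j-1$. If $j=0$, the walk stops. A walk started at level $i$ with visits $j_1>\dots>j_n$ thus makes $n+1$ jumps, of total length $i+1$.

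**Step 1: Long jumps require kurtosis.** We show that, from any starting level and for all $x>0$,
$$\Pr(J\ge x)\le G(x):=C(x^{-2}+k/x). \tag{6}$$

Let $1\le\ell\le i$ be an integer, and let $\bar v$ be the average of $v_{i-\ell+1},\dots,v_i$. The arithmetic–harmonic mean inequality gives
$$\Pr(J>\ell)=\Big\langle v_i\prod_{l=i-\ell+1}^i(1-b_l/v_l)\Big\rangle\le\langle v_ie^{-b\ell/\bar v}\rangle\le e^{-b\ell/2}+\frac{\langle v_i\bar v\,\mathbf 1_{\bar v>2}\rangle}{b\ell}.$$
In the last step we used $e^{-t}\le1/t$ on the set $\{\bar v>2\}$. On that set,
$$v_i\bar v\le2(\bar v-1)^2+2|v_i-1|\,|\bar v-1|.$$
We have $\langle(v_i-1)^2\rangle\le k$, and by convexity $\langle(\bar v-1)^2\rangle\le k$. Hence
$$\Pr(J>\ell)\le e^{-b\ell/2}+4k/(b\ell).$$
For $\ell>i$ the probability is zero. Taking $\ell=\lceil x\rceil-1$ proves (6) for $x\ge2$, and (6) is trivial for $x<2$.

Since $J\le N+1$ and $\min(1,t)\le\sqrt t$, integrating (6) also gives
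$$\mathbb EJ\le C(1+\sqrt{kN})=CN/R. \tag{7}$$

**Step 2: Tokens align.** By (2) and Lemma 1(a),
$$d_i\le\mathbb E\prod_{t=1}^n\zeta_{j_t},$$
where the walk starts at level $i$. Let $P_l=\mathbf 1_{n\ge l}\prod_{t\le l}\zeta_{j_t}$.

From any starting level, $\mathbb EP_2\le q$. Indeed, if the first visit is to an attention branch, its factor is $1-1/T\le q$. If it is to a feedforward branch $j$, the next visit is to the attention branch $j-1$ with probability $b_{j-1}\ge b$. The Markov property now gives $\mathbb EP_l\le q^{\lfloor l/2\rfloor}\le q^{(l-1)/2}$.

On the event $n=l$, one of the $l+1$ jumps has length at least $(i+1)/(l+1)$. Fix its index $t$ and discard its factor, if it has one. Apply the bound on $P$ to the $t-1$ visits before it and to the $\max(l-t,0)$ visits after it, and apply (6) to the jump itself. All three bounds are uniform in the starting level, so they multiply. Summing over $t$ and $l$ gives, for $i\ge1$,
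$$d_i\le\sum_{l\ge0}(l+1)\,q^{(l-3)/2}\,G\Big(\frac{i+1}{l+1}\Big)\le C\Big(\frac1{i^2}+\frac ki\Big).$$
Thus $d_i\le C/R^2$ for $i\ge N/2$. By Lemma 1(b),
$$\chi_j\ge e^{-2(1-\chi_j)}\ge e^{-C/R}\qquad\text{whenever }j-1\ge N/2. \tag{8}$$

**Step 3: Perturbations accumulate.** Unrolling (2) with Lemma 1(c) gives
$$m_N\ge\frac1T\,\mathbb E\sum_{t=1}^n\prod_{l<t}\chi_{j_l},$$
where the walk starts at level $N$. Let $M=\lfloor c_0R\rfloor$, and count jumps after the walk has stopped as having length zero. By (7), for a small constant $c_0\le1$, the first $M$ jumps have expected total length at most $N/4$.

With probability at least $1/2$, their total length is at most $N/2$. On this event all $M$ jumps end in visits, and (8) applies to each. Hence
$$m_N\ge\frac M{2T}e^{-CM/R}\ge cM.$$
Also, $m_N\ge b_N\hat m_N\ge b/T$. Together these give $A_N\ge m_N/2\ge c(1+R)$.

### C.2 Upper Bound

Use the second profile of Section 4.3. Call the channels with $v=N+1$ *slow* and the others *fast*. The slow channels form a fraction $\tau/(N+\tau)$ of all channels. Their share of the variance is
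$$p=\frac{\tau(N+1)}{N+\tau}\in[\tau,2\tau].$$
If $k=0$, there are no slow channels and $p=0$. Until $\eta$ is chosen at the end, no constant depends on it.

On fast channels, (1) gives $\lambda_i\le1-b_i$ for every $i\ge1$. The slow channels contribute a total of $p$ to $\sum_j\beta_{i,j}^2$. So for all nonnegative $w_0,\dots,w_{i-1}$,
$$\sum_{j<i}\beta_{i,j}^2w_j\le(1-b_i)\sum_{j<i}\beta_{i-1,j}^2w_j+p\max_{j<i}w_j. \tag{9}$$

**Step 1: Tokens stay slightly apart.** By (2), (9) and Lemma 1(a),
$$d_i\le(1-b_i+b_i\zeta_i)\,d_{i-1}+p.$$
The coefficient is at most $q$ for odd $i$ and equals $1$ for even $i$. In the other direction, restricting (4) to the slow channels gives $d_i\ge\beta_{i,0}^2\ge p(1-\frac1{N+1})^N\ge p/3$. Therefore, for $0\le i\le N$,
$$p/3\le d_i\le C(q^{i/2}+p). \tag{10}$$

**Step 2: Two sub-layers contract perturbations.** Put
$$\bar a_i=1+\max_{j\le i}a_j,\qquad E_i=1+(q^{i/2}+p)\,\bar a_{i-1}.$$
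Lemma 1(d,e) gives $\hat a_j\le C\bar a_{i-1}$ for $j\le i$. Apply (9) with $w_j=\hat a_j$, and use $\hat a_j'\le\hat a_j$ for $j<i$. We obtain
$$a_i\le(1-b_i)a_{i-1}+b_i\hat a_i+CE_i,$$
$$a_i'\le(1-b_i)a_{i-1}+b_i\hat a_i'+CE_i.$$
By Lemma 1(d,e) and the upper bound in (10), for every $i$,
$$a_i\le a_{i-1}+CE_i. \tag{11}$$

Now let $i<N$ be even. Lemma 1(b,d) and the lower bound in (10) give
$$a_i'\le(1-c\sqrt p)\,a_{i-1}+CE_i.$$
For the following attention sub-layer, put $h=b_{i+1}(1-y_{i+1})\in[c,1]$. Lemma 1(e) and (10) give
$$a_{i+1}\le(1-h)a_i+ha_i'+CE_{i+1}.$$
Combining the last three inequalities yields, with $c\le1/2$,
$$a_{i+1}\le(1-c\sqrt p)\,a_{i-1}+C(E_i+E_{i+1}). \tag{12}$$

**Step 3: Summation.** Starting from $a_0=0$, iterate (12), using (11) for the first sub-layer and for a final even one. This gives
$$a_i\le C\sum_{j=1}^i(1-c\sqrt p)^{(i-j)/2}E_j.$$
Let $\Lambda=\min(N,p^{-1/2})\ge1$. The geometric weights are at most $1$ and sum to at most $C\Lambda$. Since $p\Lambda\le\sqrt p$,
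$$\bar a_i\le C\Lambda+C\sqrt p\;\bar a_i+C\sum_{j=1}^iq^{j/2}\,\bar a_{j-1}.$$
We have $p\le2\eta$, so we can fix $\eta$ small enough that the middle term is at most $\bar a_i/2$. The discrete Gronwall inequality then gives
$$\bar a_N\le C\Lambda\prod_{j\ge1}(1+Cq^{j/2})\le C\Lambda.$$
Finally, $p\ge\eta\min(k,N)/N$. For $k\le N$ this gives $\Lambda\le C\min(N,\sqrt{N/k})\le CR$, and for $k>N$ it gives $\Lambda\le C$. In both cases $A_N\le C(1+R)$. ∎
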